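# Bandit Convex Optimization with the Better of Two Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit convex optimization with two-point feedback, the player evaluates each loss at two points and is charged the average of the two values. The optimal dynamic regret is then of order $\sqrt{T(1+P_T)}$, where $T$ is the horizon and $P_T$ is the path-length of the comparators. We study a player who is charged the smaller of the two values. Such probing is known to give at most logarithmic static regret when the whole loss function is revealed afterwards, or when the losses are linear on a ball. We settle the case of adversarial convex losses with bandit feedback. For Lipschitz convex losses on any bounded convex set in $\mathbb R^d$, our algorithm has dynamic regret $O(d^7\log^5(dT)(1+P_T))$ against every comparator sequence, without knowing $P_T$. A lower bound of $\Omega(d^{3/2}(1+P_T))$ shows that this is optimal up to factors polynomial in $d$ and $\log T$. The running time of the algorithm is exponential in $d$.

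## 1 Introduction

Bandit Convex Optimization (BCO) with two-point feedback is a repeated game on a convex set $\mathcal X\subseteq\mathbb R^d$. In round $t$ the player picks $x_t,x_t'\in\mathcal X$. It then sees the values of an unknown convex loss $f_t$ at these two points, and nothing else. Following Agarwal et al. (2010), one usually charges the player the average of the two values.

In a changing environment the benchmark is an arbitrary sequence $u_1,\dots,u_T\in\mathcal X$. Its difficulty is measured by the *path-length* $P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|$. Zhao et al. (2019) showed that in fixed dimension the optimal regret against such sequences is of order $\sqrt{T(1+P_T)}$, and that it can be reached without knowing $P_T$.

The average is the right charge when both points are deployed. Often they are only tried: a system tests two configurations on the current instance and uses the better one. The relevant measure is then the *best-of-two dynamic regret*
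$$
\mathrm{Reg}_T(u_1,\dots,u_T)=\mathbb E\sum_{t=1}^T\min\{f_t(x_t),f_t(x_t')\}-\sum_{t=1}^Tf_t(u_t).\tag{1}
$$
Both points are still chosen before either value is seen.

Bhaskara et al. (2023b) discovered that this small advantage can remove the factor $\sqrt T$ from static regret. Their adversarial results need the entire loss function after each round, and their bandit results need stochastic rewards. Bhaskara et al. (2023a) obtained logarithmic regret under adversarial bandit feedback, for linear losses on a ball. To our knowledge, the following question has remained open.

> *Does keeping the better of two points remove the factor $\sqrt T$ for arbitrary convex losses, when the two values are the only feedback?*

We show that it does, even against moving comparators. Table 1 compares the results.

| Losses | Feedback | Charge | Regret | Reference |
|---|---|---|---|---|
| convex | two values | average | $O(d\sqrt{T(1+P_T)})$ | Zhao et al. (2019) |
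| convex | two values | average | $O(\sqrt{dT(1+P_T)})$ | He et al. (2025) |
| convex | whole function | better of two | at most logarithmic in $T$, static | Bhaskara et al. (2023b); Di Gregorio et al. (2026) |
| linear, on a ball | one value before playing | point played | $O(d^{3/2}\log T)$, static | Bhaskara et al. (2023a) |
| convex | two values | better of two | $O(d^7\log^5(dT)(1+P_T))$ | Theorem 2 |
| convex | two values | better of two | $\Omega(d^{3/2}(1+P_T))$ | Theorem 3 |

*Table 1: Regret bounds, with the radius and the Lipschitz constant normalized to one.*

We build on the key idea of Zhao et al. (2019). They query only around the combined decision of an ensemble and turn the answer into a *surrogate loss* that is known everywhere. All experts, with a whole geometric grid of learning rates, can then be updated at no further cost in queries.

Their surrogate is linear and their perturbation is fixed in advance, and neither choice suffices for (1). We let the spread of the ensemble determine the perturbation, and we construct a nonlinear surrogate proportional to $f_t(x_t)-f_t(x_t')$. Keeping the better point saves half the absolute value of this same difference. The saving pays for the ensemble's update in every round, so the learning rates need not decay like $1/\sqrt T$.

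Our contributions are as follows.

- We prove polylogarithmic best-of-two regret for adversarial convex losses under bandit feedback, without smoothness or curvature.
- We show that a moving comparator costs only an amount linear in its path-length, and that this dependence is necessary.
- We extend the bound to every time interval and to unreliable selection, and derive a consequence for the usual average charge.

Section 2 reviews related work. Section 3 treats an easy linear case, and Section 4 presents the main algorithm. Section 5 states the lower bound and the extensions. Sections 6 and 7 prove the upper bounds, and Section 8 concludes.

## 2 Related Work

### 2.1 Bandit Convex Optimization and Dynamic Regret

With two-point feedback and the average charge, the minimax static regret is $\Theta(\sqrt{dT})$ (Duchi et al., 2015; Shamir, 2017). Recent work adapts to gradient variation (Yu et al., 2026) or gradient predictions (Wang et al., 2026), and treats contextual non-convex losses (Eldowa and Gaillard, 2026). Under this charge the worst case is at least of order $\sqrt T$.

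For one-point feedback, Bubeck et al. (2017) and Lattimore and György (2023) use surrogates that lie below the loss and match the player's loss on average. See Bakhtiari et al. (2026) for recent progress. Our surrogate follows the same principle, and linear reweighting of a distribution already appears in the analysis of Bubeck et al. Our additional requirement is that every realization of the surrogate be Lipschitz, however anisotropic the perturbation is.

Dynamic regret against arbitrary comparators is due to Zinkevich (2003). Zhang et al. (2018) obtained the optimal full-information rate by running many learning rates together, in the manner of van Erven and Koolen (2016). Zhao et al. (2019) made this possible under bandit feedback, and He et al. (2025) sharpened the dependence on $d$.

Our meta-algorithm combines known tools: randomly shifted hierarchical partitions (Bartal, 1996), fixed share (Herbster and Warmuth, 1998), and exponential weights with one learning rate per spatial scale (Cesa-Bianchi et al., 2017; Coester and Lee, 2019; Martin et al., 2022).

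### 2.2 Online Learning with Probes

The observation that the better of two draws can offset the instability of a learner is due to Bhaskara et al. (2023b). Di Gregorio et al. (2026) develop it for continuous exponential weights with full feedback and few or noisy probes. Bhaskara and Munagala (2023) study hints against switching comparators. The closest bandit result is that of Bhaskara et al. (2023a), whose player evaluates a linear loss once before choosing its action. Theorem 1 below is a simple dynamic version of their mechanism, included to explain the difficulty.

## 3 Bandit Gradient Descent with the Better Point

### 3.1 Assumptions

We write $\mathbb B$ for the Euclidean unit ball and $\|\cdot\|$ for the Euclidean or operator norm. The letter $C$ denotes universal constants.

**Assumption 1 (Bounded Region).** The set $\mathcal X$ is compact and convex, and $\mathcal X\subseteq R\mathbb B$.

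**Assumption 2 (Lipschitz Continuity).** Each $f_t$ is convex and $L$-Lipschitz on $\mathcal X$.

The losses and comparators are fixed before the game. In the analysis we extend $f_t$ to $\mathbb R^d$ by $\min_{z\in\mathcal X}\{f_t(z)+L\|\cdot-z\|\}$, which is convex and $L$-Lipschitz. All queries lie in $\mathcal X$.

Put $\Delta_t=f_t(x_t)-f_t(x_t')$. We will use the identity
$$
\min\{f_t(x_t),f_t(x_t')\}=\tfrac12\big(f_t(x_t)+f_t(x_t')\big)-\tfrac12|\Delta_t|.\tag{2}
$$

### 3.2 Algorithm and Regret Analysis

Let $\mathcal X=R\mathbb B$. Bandit Gradient Descent (BGD) with a large perturbation keeps a point $y_t\in\frac R2\mathbb B$ and queries $y_t\pm\frac R2s_t$, where $s_t$ is a uniform unit vector. It then projects $y_t-\eta\frac dR\Delta_ts_t$ onto $\frac R2\mathbb B$.

**Theorem 1.** *For linear $L$-Lipschitz losses and comparators in $\frac R2\mathbb B$, BGD with $\eta=R/(2Ld^{3/2})$ satisfies $\mathrm{Reg}_T\le d^{3/2}L(R+2P_T)$.*

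**Remark 1.** The proof needs both restrictions. Near the boundary there is no room for a large symmetric perturbation. For a loss such as $\max\{\langle g,x-y_t\rangle,0\}$, the gradient estimate has large variance, although neither query improves on $y_t$. A general algorithm must therefore adapt the shape of its perturbation and exploit the curvature of the loss.

## 4 The Best-of-Two Ensemble

Our experts are the points of a fine finite net $\mathcal N\subseteq\mathcal X$. A meta-algorithm maintains a distribution $p$ with full support on $\mathcal N$. We first show how one pair of queries gives a surrogate loss for all experts, and then describe the update of $p$.

### 4.1 Surrogate Loss

Fix a round and drop the index $t$. Write $\mathbb E_p$ for the average over $u\sim p$, and let $y=\mathbb E_pu$ be the combined decision. We assume that $\mathcal N$ affinely spans $\mathbb R^d$. Otherwise we carry out this subsection in its affine hull, which only lowers the dimension. Set
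$$
K=9d^{3/2},\qquad \kappa=4\sqrt{\ln(2dT)},\qquad \delta=\frac1{2K\kappa}.
$$

The shape of the perturbation is a regularized form of the position of Lewis (1978).

**Lemma 1.** *There is a positive definite matrix $A$ such that $v=v(u)=A^{-1}(u-y)$ and $N=\sqrt{1+\|v\|^2}$ satisfy $\mathbb E_p[vv^\top/N]=I$. Moreover:*

*(a) $y+Ab\in\mathcal X$ whenever $\|b\|\le1/2$, and $\|A\|\le2R$;*

*(b) $\mathbb E_pN\le2d$, and $\mathbb E_p\|Mv\|\le\sqrt{2d}\,\|M\|_F$ for every matrix $M$.*

We use orthonormal coordinates in which $A=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d$. For $j\in[d]$ define $z^j=z^j(u)\in\mathbb R^d$ and $N_j$ by
$$
z^j_k=\frac{u_k-y_k}{\max\{\sigma_k,\sigma_j\}},\qquad N_j=\sqrt{1+\|z^j\|^2}.
$$
Thus $z^j_k=v_k$ for $k\le j$, and $N_j\le N$. The vector $z^j$ describes $u$ at resolution $\sigma_j$.

**Lemma 2.** *There are $d\times d$ matrices $B_1,\dots,B_d$ with $\sum_j\|B_j\|\le K$, where $B_j$ is supported on rows $\ge j$ and columns $\le j$, such that*
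$$
\psi^0(u)=\sum_{j=1}^d\frac{B_jz^j}{N_j},\qquad \psi=\psi^0-\mathbb E_p\psi^0
$$
*satisfy $\mathbb E_p\langle\psi,Hv\rangle\ge\operatorname{tr}H$ for every positive semidefinite $H$.*

Note that $\|\psi\|\le2K$. Both lemmas are proved in Appendix A.

**Queries.** Draw $s\sim\mathsf N(0,I_d)$ and a uniform index $i\in[d]$. Obtain $s'$ from $s$ by resampling its $i$-th coordinate. Let $\zeta$ be the largest absolute value among the $d+1$ Gaussian variables drawn. If $\zeta\le\kappa$, query
$$
x=y+\delta As,\qquad x'=y+\delta As'.\tag{3}
$$
Otherwise query $x=x'=y$. The points are feasible by Lemma 1(a), since $\delta\kappa\sqrt d\le1/2$.

**Surrogate.** Let $M^i$ agree with $ss^\top-I$ in the entries $(j,k)$ with $\max\{j,k\}=i$, and vanish elsewhere. Define $a^i\in\mathbb R^d$ by
$$
a^i_j=s_j(1-s_i^2)\ \ (j<i),\qquad a^i_i=s_i\Big(2+i-\sum_{k\le i}s_k^2\Big),\qquad a^i_j=0\ \ (j>i).
$$
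With $\Delta=f(x)-f(x')$, the surrogate loss is
$$
\ell(u)=d\,\Delta\,q_i(u),\qquad q_i(u)=\frac{s_iv_i}{\delta}+\delta\langle a^i,\psi\rangle+\psi^\top M^iv.\tag{4}
$$
The first term of $q_i$ gives a linear surrogate of the kind used by Zhao et al. (2019). The other two terms account for curvature.

**Proposition 1.** *The surrogate loss has the following properties, where $\mathbb E$ is over $(s,s',i)$.*

**Property 1.** *For every $u\in\mathcal N$,*
$$
\mathbb E\big[\tfrac12(f(x)+f(x'))\big]-f(u)\le\mathbb E\big[\mathbb E_p\ell-\ell(u)\big]+CLR/T.
$$

**Property 2.** *Every realization of $\ell$ is $G$-Lipschitz, where $G=8d^{3/2}\kappa^2L$.*

**Property 3.** *Every realization satisfies $\mathbb E_p|\ell|\le72d^{7/2}\kappa^2|\Delta|$.*

Property 1 reduces the game to full information. Property 2 makes a short move of the comparator cheap. Property 3 lets the saving in (2) pay for learning. The surrogate need not be convex, which is why we use a net of experts.

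### 4.2 Meta-algorithm

**Experts.** Draw $\omega$ uniformly from $[0,2R]^d$. Split the cube $\omega+[-3R,R]^d$ dyadically to depth $J=\lceil\log_2(4\sqrt d\,T)\rceil$, and discard the cells that miss $\mathcal X$. A cell of depth $h$ has diameter $D_h=4R\sqrt d\,2^{-h}$, so $D_J\le R/T$. Choose one point of $\mathcal X$ in each leaf. These points form $\mathcal N$.

**Weights.** Each internal cell $c$ keeps a distribution $w_t$ on its $n_c\le2^d$ children, initially uniform. The probability $p_t$ of an expert is the product of the weights on its branch. Cells of depth $h$ use the learning rate
$$
\eta_h=\frac{\epsilon}{GD_h},\qquad \epsilon=\frac{\theta}{288Jd^{7/2}\kappa^2}.
$$
The parameter $\theta\in(0,1]$ equals $1$ except in Section 5.

Given $\ell_t$, let the value $V_t(c)$ of a leaf be the surrogate loss of its expert. For an internal cell $c$ of depth $h$ with children $c'$, put
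$$
V_t(c)=-\frac1{\eta_h}\ln\sum_{c'}w_t(c')e^{-\eta_hV_t(c')},\tag{5}
$$
$$
w_{t+1}(c')=\frac T{T+1}\,w_t(c')\,e^{\eta_h(V_t(c)-V_t(c'))}+\frac1{(T+1)n_c}.\tag{6}
$$

> **Algorithm 1: Best-of-Two Ensemble (BTE).** For $t=1,\dots,T$:
> 1. Form $p_t$, and compute $y$, $A$ and $\psi$ from it.
> 2. Query $x_t,x_t'$ as in Section 4.1, and keep the better point.
> 3. Build $\ell_t$ by (4).
> 4. Update every cell by (5) and (6).

**Theorem 2.** *Under Assumptions 1 and 2, BTE satisfies*
$$
\mathrm{Reg}_T(u_1,\dots,u_T)\le C\,d^7\ln^5(2dT)\,L\,(R+P_T)
$$
*for every comparator sequence in $\mathcal X$.*

**Remark 2.** BTE uses $\mathcal X$, $L$ and $T$, but not $P_T$. For a fixed comparator its regret is polylogarithmic in $T$. The ensemble has $(2dT)^{O(d)}$ members, so its size is polynomial only in fixed dimension.

## 5 Lower Bound and Extensions

### 5.1 Lower Bound

**Theorem 3.** *Let $\mathcal X=R\mathbb B$, $\tau\ge0$ and $T\ge d^2(1+\tau/R)$. For every algorithm there are convex $L$-Lipschitz losses and comparators in $\frac R2\mathbb B$ with $P_T\le\tau$ such that*
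$$
\mathrm{Reg}_T\ge c\,d^{3/2}L(R+\tau),
$$
*where $c>0$ is universal. For $d\ge400$ the losses are linear.*

The proof is in Appendix B. Hence Theorem 2 is optimal up to factors polynomial in $d$ and $\log T$, and Theorem 1 is optimal up to a constant for $d\ge400$.

### 5.2 Adaptive Regret and Unreliable Selection

Theorem 2 is the case $\theta=1$, $\mathcal I=[T]$ of the next result. Let $P_{\mathcal I}$ be the path-length within an interval $\mathcal I$.

**Theorem 4.** *Under Assumptions 1 and 2, let $\Gamma=Cd^7\ln^5(2dT)L$. For every interval $\mathcal I\subseteq[T]$ and all comparators, BTE with parameter $\theta$ satisfies*
$$
\mathbb E\sum_{t\in\mathcal I}\Big(\frac{f_t(x_t)+f_t(x_t')}2-\frac\theta2|\Delta_t|-f_t(u_t)\Big)\le\frac{\Gamma(R+P_{\mathcal I})}\theta.
$$

The left side is the regret of a player who sees both values but is given the better point only with probability $(1+\theta)/2$. Any constant advantage over a fair coin therefore removes the factor $\sqrt T$, on every interval.

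### 5.3 Consequence for the Average Charge

**Corollary 1.** *Let $F_T=\sum_t(f_t(u_t)-\min_{\mathcal X}f_t)$. For $\theta\le1/2$, BTE satisfies*
$$
\mathbb E\sum_{t=1}^T\frac{f_t(x_t)+f_t(x_t')}2-\sum_{t=1}^Tf_t(u_t)\le2\theta F_T+\frac{2\Gamma(R+P_T)}\theta.
$$

*Proof.* Let $e_t=\frac12(f_t(x_t)+f_t(x_t'))-\min_{\mathcal X}f_t$. Then $|\Delta_t|/2\le e_t$, so Theorem 4 gives $(1-\theta)\,\mathbb E\sum_te_t\le F_T+\Gamma(R+P_T)/\theta$. Divide by $1-\theta$ and subtract $F_T$. ∎

When each $u_t$ minimizes $f_t$, the choice $\theta=1/2$ gives regret at most $4\Gamma(R+P_T)$ in the usual two-point model. The two-point bound of Yang et al. (2016) for these comparators is of order $\sqrt{T(1+P_T)}$ and requires a bound on $P_T$.

## 6 Analysis of BGD

**Proof of Theorem 1.** Let $f_t=\langle g_t,\cdot\rangle$. The update direction is $\tilde g_t=d\langle g_t,s_t\rangle s_t$, which has mean $g_t$ and second moment $d\|g_t\|^2$. Projection gives
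$$
\langle\tilde g_t,y_t-u_t\rangle\le\frac{\|y_t-u_t\|^2-\|y_{t+1}-u_t\|^2}{2\eta}+\frac\eta2\|\tilde g_t\|^2.
$$
Replacing $u_t$ by $u_{t+1}$ changes $\|y_{t+1}-u_t\|^2$ by at most $2R\|u_{t+1}-u_t\|$. The player pays $\langle g_t,y_t\rangle-\frac R2|\langle g_t,s_t\rangle|$, and $\mathbb E|\langle g_t,s_t\rangle|\ge\|g_t\|/\sqrt{2d}$. Hence
$$
\mathrm{Reg}_T\le\frac{R^2+2RP_T}{2\eta}+\sum_{t=1}^T\|g_t\|\Big(\frac{\eta dL}2-\frac R{2\sqrt{2d}}\Big).
$$
The last bracket is negative for our choice of $\eta$. ∎

## 7 Analysis of BTE

### 7.1 Proof of Proposition 1

If $\zeta>\kappa$, then $\ell=0$ and Properties 2 and 3 are trivial. If $\zeta\le\kappa$, then, because $\kappa^2\ge3$,
$$
\|a^i\|\le2d\kappa^3,\qquad\|M^i\|_F\le\sqrt{2d}\,\kappa^2,\qquad|\Delta|\le2L\delta\kappa\sigma_i=L\sigma_i/K.\tag{7}
$$

**Proof of Property 2.** The function $q_i$ involves only the first $i$ coordinates $v_{\le i}$ and $\psi_{\le i}$. We bound their Jacobians with respect to $u$.

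The Jacobian of $v_{\le i}$ has norm at most $1/\sigma_i$, and $\|v_{\le i}\|\le N_i$. The map $z\mapsto z/\sqrt{1+\|z\|^2}$ has Jacobian of norm at most $1/\sqrt{1+\|z\|^2}$. So the Jacobian of $z^j/N_j$ has norm at most $1/(\sigma_jN_j)$. Moreover,
$$
(\sigma_jN_j)^2=\sigma_j^2+\sum_k\min\{1,\sigma_j/\sigma_k\}^2(u_k-y_k)^2
$$
increases with $\sigma_j$, so $\sigma_jN_j\ge\sigma_iN_i$ for $j\le i$. Only $B_1,\dots,B_i$ contribute to $\psi_{\le i}$. Its Jacobian therefore has norm at most $K/(\sigma_iN_i)$.

The product rule and (7) now give
$$
\begin{aligned}
\sigma_i\|\nabla q_i\|&\le\frac\kappa\delta+\delta K\|a^i\|+(K+2K)\|M^i\|\\
&\le2K\kappa^2+d\kappa^2+3\sqrt{2d}\,K\kappa^2\le8\sqrt d\,K\kappa^2.
\end{aligned}
$$
Multiplying by $d|\Delta|/\sigma_i\le dL/K$ yields $\|\nabla\ell\|\le G$. ∎

**Proof of Property 3.** By Lemma 1(b) and (7),
$$
\begin{aligned}
\mathbb E_p|q_i|&\le\frac{\kappa\sqrt{2d}}\delta+2K\delta\|a^i\|+2K\sqrt{2d}\,\|M^i\|_F\\
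&\le2\sqrt{2d}\,K\kappa^2+2d\kappa^2+4dK\kappa^2\le8dK\kappa^2.
\end{aligned}
$$
Multiply by $d|\Delta|$ and substitute $K=9d^{3/2}$. ∎

**Proof of Property 1.** Let $F(s)=f(y+\delta As)$. This function is convex and Lipschitz, and $F(v/\delta)=f(u)$. Define
$$
\lambda_s(u)=F(s)+\langle\nabla F(s),v/\delta-s\rangle,\qquad\rho_s(u)=1+\delta\langle\psi(u),s\rangle,
$$
$$
\underline f(u)=\mathbb E[\rho_s(u)\lambda_s(u)].
$$
Thus $\underline f(u)$ is an average of tangent planes of $f$, with weights that depend on $u$. We will use the following consequence of the Cauchy–Schwarz inequality:
$$
\mathbb E\big[s_1^4\,\mathbf 1\{|s_1|>\kappa\}\big]\le\sqrt{105\cdot2e^{-\kappa^2/2}}\le15(2dT)^{-4}.\tag{8}
$$

*Step 1: $\underline f$ lies below $f$, up to a small error.* Convexity and the Lipschitz property give
$$
0\le f(u)-\lambda_s(u)\le2L\|u-y-\delta As\|.
$$
The right side has second moment at most $(8LR)^2$. The weight $\rho_s(u)$ is Gaussian with mean $1$ and standard deviation at most $2K\delta=1/\kappa$. By (8), its negative part has second moment at most $15(2dT)^{-4}$. Hence
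$$
f(u)-\underline f(u)=\mathbb E\big[\rho_s(u)(f(u)-\lambda_s(u))\big]\ge-CLR/T.\tag{9}
$$

*Step 2: the ensemble average of $\underline f$ is at least the loss of a query.* Let $H=\mathbb E[s\,\nabla F(s)^\top]$. This is the Hessian at the origin of the Gaussian smoothing of $F$, so it is symmetric and positive semidefinite. Since $\mathbb E_pv=\mathbb E_p\psi=0$, Lemma 2 gives
$$
\mathbb E_p\underline f=\mathbb EF(s)-\operatorname{tr}H+\mathbb E_p\langle\psi,Hv\rangle\ge\mathbb EF(s).\tag{10}
$$

*Step 3: one difference estimates $\underline f$ up to a constant.* Apply Gaussian integration by parts,
$$
\mathbb E\langle\nabla F,b\rangle=\mathbb E\big[F\cdot(\langle s,b\rangle-\operatorname{div}b)\big],
$$
to the field $b(s)=\rho_s(u)(v/\delta-s)$. Its divergence is $\langle\psi,v\rangle-\delta\langle\psi,s\rangle-d\rho_s(u)$. We obtain $\underline f(u)=\mathbb E[F(s)Q(u)]$, where
$$
Q(u)=1+d-\|s\|^2+\frac{\langle s,v\rangle}\delta+\delta(2+d-\|s\|^2)\langle s,\psi\rangle+\psi^\top(ss^\top-I)v.
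$$
We have $\sum_iM^i=ss^\top-I$ and $\sum_ia^i=(2+d-\|s\|^2)s$. Therefore $Q(u)=1+d-\|s\|^2+\sum_iq_i(u)$.

Given the coordinates of $s$ other than $s_i$, each of $s_i$, $a^i$ and $M^i$ has mean zero. Since $s'$ does not involve $s_i$, it follows that $\mathbb E[F(s')q_i(u)\mid i]=0$. The untruncated surrogate $\tilde\ell(u)=d(F(s)-F(s'))q_i(u)$ thus has expectation $\underline f(u)$ plus a constant independent of $u$. With (9) and (10), this gives
$$
\mathbb E\big[\tfrac12(F(s)+F(s'))\big]-f(u)\le\mathbb E\big[\mathbb E_p\tilde\ell-\tilde\ell(u)\big]+CLR/T.\tag{11}
$$

*Step 4: truncation.* The quantities in (11) agree with those in Property 1 unless $\zeta>\kappa$. On that event, $F(s)$ and $F(s')$ are within $2LR\zeta$ of $f(y)$. The proof of Property 2 also shows that $\tilde\ell$ is $G(\zeta/\kappa)^4$-Lipschitz, because the bound on $|\Delta|$ grows by a factor $\zeta/\kappa$ and the bounds on $s_i$, $a^i$, $M^i$ by at most $(\zeta/\kappa)^3$.

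So each side of (11) changes by at most $Cd^{3/2}LR\,\mathbb E[\zeta^4\mathbf 1\{\zeta>\kappa\}]$. By (8), the expectation is at most $15(d+1)(2dT)^{-4}$. The change is therefore at most $CLR/T$. ∎

### 7.2 Regret of the Meta-algorithm

Let $\bar u_t$ be the expert in the leaf that contains $u_t$. Put $\Lambda=d\ln2+\ln(T+1)+1$.

**Lemma 3.** *If every $\ell_t$ is $G$-Lipschitz and $J\epsilon\le1$, then for every interval $\mathcal I$,*
$$
\mathbb E\sum_{t\in\mathcal I}\Big(\mathbb E_{p_t}\ell_t-2J\epsilon\,\mathbb E_{p_t}|\ell_t|-\ell_t(\bar u_t)\Big)\le\frac{G\Lambda}\epsilon\big(8\sqrt d\,R+2JdP_{\mathcal I}\big).
$$

*Proof.* We first bound the value of the root from below. The value of a cell lies between the smallest and largest leaf values below it. So the values of the children of a depth-$h$ cell $c$ differ by at most $GD_h=\epsilon/\eta_h$.

Let $V$ be the value of a child drawn from $w_t$, and let $\bar V$ be its mean. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ gives
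$$
V_t(c)\ge\bar V-\eta_h\mathbb E_w[(V-\bar V)V]\ge\mathbb E_w\varphi(V),\qquad\varphi(z)=z-\epsilon|z|.
$$
The function $\varphi$ is concave and increasing. Induction on the depth and Jensen's inequality give $V_t(\mathrm{root})\ge\mathbb E_{p_t}\varphi^{\circ J}(\ell_t)$. The $J$-fold composition multiplies positive numbers by $(1-\epsilon)^J$ and negative numbers by $(1+\epsilon)^J$. Hence
$$
V_t(\mathrm{root})\ge\mathbb E_{p_t}\ell_t-2J\epsilon\,\mathbb E_{p_t}|\ell_t|.\tag{12}
$$

Next let $c_t^h$ be the depth-$h$ cell containing $u_t$. By (6),
$$
\begin{aligned}
V_t(\mathrm{root})-\ell_t(\bar u_t)&=\sum_{h<J}\big(V_t(c_t^h)-V_t(c_t^{h+1})\big)\\
&\le\sum_{h<J}\frac1{\eta_h}\Big(\ln\frac{w_{t+1}(c_t^{h+1})}{w_t(c_t^{h+1})}+\frac1T\Big).
\end{aligned}
$$
Fix $h$, and split $\mathcal I$ into maximal runs on which $c_t^{h+1}$ is constant. All weights lie in $[2^{-d}/(T+1),1]$, so the bracket sums to at most $\Lambda$ over each run.

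The depth-$(h+1)$ grid has side $D_h/(2\sqrt d)$, and its shift is uniform modulo this side. It separates $u_t$ from $u_{t-1}$ with probability at most
$$
\frac{2\sqrt d\,\|u_t-u_{t-1}\|_1}{D_h}\le\frac{2d\|u_t-u_{t-1}\|}{D_h}.
$$
The expected number of runs is thus at most $1+2dP_{\mathcal I}/D_h$, and depth $h$ contributes at most $(G\Lambda/\epsilon)(D_h+2dP_{\mathcal I})$. Sum over $h$, use $\sum_hD_h\le8\sqrt d\,R$, and combine with (12). ∎

### 7.3 Proof of Theorems 2 and 4

Given $\omega$ and the rounds before $t$, both $p_t$ and $\bar u_t$ are fixed. Also $|f_t(\bar u_t)-f_t(u_t)|\le LR/T$. Property 1 therefore gives
$$
\mathbb E\sum_{t\in\mathcal I}\Big(\frac{f_t(x_t)+f_t(x_t')}2-f_t(u_t)\Big)\le\mathbb E\sum_{t\in\mathcal I}\big(\mathbb E_{p_t}\ell_t-\ell_t(\bar u_t)\big)+CLR.
$$
Property 2 allows us to apply Lemma 3 to the right side. By Property 3 and the choice of $\epsilon$,
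$$
2J\epsilon\,\mathbb E_{p_t}|\ell_t|\le\frac\theta2|\Delta_t|.
$$
The quantity in Theorem 4 is thus at most
$$
\frac{8d^{3/2}\kappa^2L\cdot\Lambda\cdot288Jd^{7/2}\kappa^2}{\theta}\big(8\sqrt d\,R+2JdP_{\mathcal I}\big)+CLR.
$$
Both $J$ and $\kappa^2$ are $O(\ln(2dT))$, and $\Lambda=O(d\ln(2dT))$. This proves Theorem 4. Theorem 2 follows from (2). ∎

## 8 Conclusion and Future Work

Keeping the better of two evaluated points reduces the dynamic regret of BCO from order $\sqrt{T(1+P_T)}$ to order $1+P_T$, up to factors polynomial in $d$ and $\log T$. This holds for all Lipschitz convex losses, and the dependence on $P_T$ is optimal. The proof rests on one surrogate loss, shared by the whole ensemble, whose size is controlled by the saving from the better point.

Two questions remain. The optimal exponent of $d$ lies between $3/2$ and $7$, and we have not determined it. We also do not know whether the guarantee can be obtained in time polynomial in $d$.

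## Appendix A: Preliminaries

### A.1 Proof of Lemma 1

Minimize
$$
\mathbb E_p\sqrt{1+\|W(u-y)\|^2}-\ln|\det W|
$$
over invertible matrices $W$. The support of $p$ affinely spans $\mathbb R^d$, so the first term grows at least linearly in $\|W\|$. The objective thus tends to infinity as $\|W\|\to\infty$ or $\det W\to0$, and a minimizer exists.

The objective is unchanged when $W$ is multiplied on the left by an orthogonal matrix. We may therefore take the minimizer positive definite, and we set $A=W^{-1}$. Differentiating along $(I+\alpha E)W$ at $\alpha=0$ gives $\mathbb E_p[v^\top Ev/N]=\operatorname{tr}E$ for every matrix $E$. This is the stated identity.

For (a), let $\|b\|\le1/2$. The weights $1+\langle b,\,v/N-\mathbb E_p[v/N]\rangle$ are nonnegative and have mean one under $p$. The weighted mean of $v$ is $b$. So $y+Ab$ is a convex combination of experts. Taking $b=\pm e/2$ for a top unit eigenvector $e$ of $A$ gives $\|A\|\le2R$.

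For (b), we have $\mathbb E_pN=\mathbb E_p[\|v\|^2/N]+\mathbb E_p[1/N]\le d+1\le2d$. By Cauchy–Schwarz,
$$
(\mathbb E_p\|Mv\|)^2\le\mathbb E_p\big[\|Mv\|^2/N\big]\;\mathbb E_pN\le2d\|M\|_F^2.\qquad∎
$$

### A.2 Proof of Lemma 2

Since $\mathbb E_pv=0$, we may replace $\psi$ by $\psi^0$ in the claim. The quantity $\mathbb E_p\langle\psi^0,Hv\rangle$ is bilinear in $(B_1,\dots,B_d)$ and $H$. The admissible tuples form a compact convex set, as do the positive semidefinite matrices of trace one. By the minimax theorem, it suffices to find, for each such $H$, a tuple with value at least $1$.

Let $\gamma=1/(16d^2)$. A Cholesky factorization in reversed coordinate order gives $H+\gamma I=S^\top S$ with $S$ lower triangular. Then
$$
\|S^{-1}\|\le4d,\qquad1\le\|S\|_F^2\le17/16.
$$
Take $B_j=2S^{-1}e_je_j^\top S$, where $e_j$ is the $j$-th coordinate vector. Both $S$ and $S^{-1}$ are lower triangular, so $B_j$ has the required support. Also $\sum_j\|B_j\|\le8d\sqrt d\,\|S\|_F\le K$.

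For this tuple, $\psi^0=2S^{-1}\phi$, where $\phi_j=(Sz^j)_j/N_j=(Sv)_j/N_j$. The number $|\phi_j|$ is at most the norm of the $j$-th row of $S$. So $\|\psi^0\|\le8d\|S\|_F$.

Since $N_j\le N$, Lemma 1 gives
$$
\mathbb E_p\langle\psi^0,(H+\gamma I)v\rangle=2\sum_j\mathbb E_p\frac{(Sv)_j^2}{N_j}\ge2\,\mathbb E_p\frac{\|Sv\|^2}N=2\|S\|_F^2.
$$
It also gives $\gamma\,\mathbb E_p\langle\psi^0,v\rangle\le\gamma\cdot8d\|S\|_F\cdot2d=\|S\|_F$. The value of the tuple is therefore at least $2\|S\|_F^2-\|S\|_F\ge1$. ∎

## Appendix B: Proof of Lower Bound

We use $1+\lfloor\tau/R\rfloor\ge\frac12(1+\tau/R)$ independent random blocks of at most $d^2$ rounds each, followed by zero losses. The comparator lies in $\frac R2\mathbb B$ and changes only between blocks, so $P_T\le\tau$. It suffices to show that each block has expected regret at least a constant times $d^{3/2}LR$, given the earlier blocks and the player's internal randomness. Averaging then yields a fixed sequence.

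**Case $d<400$.** A block is one round with loss $L|\langle e_1,x\rangle-b|$, where $b$ is uniform on $\{-R/2,0,R/2\}$. The comparator $be_1$ has loss zero. At least one of the three values of $b$ is at distance at least $R/4$ from the first coordinates of both queries. The expected regret is thus at least $LR/12$, which suffices because $d^{3/2}<8000$.

**Case $d\ge400$.** Put
$$
\mu=\frac{20}{\sqrt d}\le1,\qquad n=\Big\lceil\frac{d^2}{80000}\Big\rceil,\qquad\beta=\frac L{4\sqrt d}.
$$
A block consists of $n$ linear losses with gradients $g_t=\beta(\mu\vartheta+\xi_t)$, where $\vartheta,\xi_1,\dots,\xi_n$ are independent standard Gaussian vectors. We enforce the Lipschitz bound at the end. Until then, extend the algorithm arbitrarily to all inputs.

*The comparator.* Take $u=-\frac R2\vartheta/\|\vartheta\|$. Since $\mathbb E\|\vartheta\|\ge\sqrt{2d/\pi}$, its expected loss is at most $-7\beta R$ per round.

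*The player.* We may reveal the components of $g_t$ along two orthonormal vectors whose span contains both queries. The posterior of $\vartheta$ is then Gaussian, with some mean $m_t$ and covariance $\Sigma_t\preceq I$. An observation along a unit vector $e$ lowers the trace of the current covariance $\Sigma$ by
$$
\frac{\mu^2\|\Sigma e\|^2}{1+\mu^2e^\top\Sigma e}\le\mu^2.
$$
Hence, before each round,
$$
\mathbb E\|m_t\|^2=d-\mathbb E\operatorname{tr}\Sigma_t\le2(n-1)\mu^2\le d/100,
$$
so $\mu\,\mathbb E\|m_t\|\le2$.

Given the past, $\mu(\vartheta-m_t)+\xi_t$ is centered with covariance at most $2I$. The larger of its absolute inner products with the two queries therefore has expectation at most $2R$. The player's expected loss is at least $-4\beta R$ per round, and the expected regret of the block is at least $3\beta Rn$.

*The Lipschitz bound.* If some $\|g_t\|$ exceeds $L$, replace the whole block by zero losses. This event has probability at most $n\Pr(\chi_d^2>8d)\le ne^{-2d}$. The original regret is at most $2R\sum_t\|g_t\|$, and $\mathbb E\|g_t\|^2\le2d\beta^2$. By Cauchy–Schwarz, the replacement lowers the expected regret by at most
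$$
2\beta Rn\sqrt{2dn}\,e^{-d}\le\beta Rn.
$$
The remaining expected regret is at least $2\beta Rn\ge d^{3/2}LR/160000$. ∎
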